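\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\LARGE\bf Output Feedback Consensus for Heterogeneous Analytic Negative-Imaginary Systems over Switching and Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends output feedback consensus for heterogeneous nonlinear negative-imaginary (NI) systems with free body motion from fixed undirected graphs to switching and directed graphs. The plants are assumed to be real analytic, to have storage functions that are radially unbounded apart from the free body coordinates, and to satisfy the steady-state sign condition used for fixed graphs. On uniformly jointly connected undirected graphs, one plant-independent adaptive protocol with bounded inputs achieves consensus from all initial states, provided the output rates grow more slowly than the storage. On uniformly jointly strongly connected directed graphs with bounded delays, a low-gain protocol achieves consensus from any prescribed bounded set. The latter protocol relays measurements and needs a common clock and known time bounds. Both protocols measure only relative outputs and need no dwell time. Examples show that, whatever the protocol, analyticity cannot be weakened to $C^\infty$ smoothness and strong connectivity cannot be dropped.
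\end{abstract}

\section{INTRODUCTION}
Negative-imaginary (NI) systems theory originated in the work of Lanzon and Petersen \cite{lp} on flexible structures whose force actuators are colocated with position sensors. Poles at the origin, which describe free body motion, were admitted in \cite{mabrok}. Nonlinear NI systems were defined in \cite{ghallab} through a dissipation inequality, and are closely related to the counterclockwise systems of \cite{angeli}.

Consensus of heterogeneous linear NI systems was established in \cite{wang}, and necessary and sufficient conditions for homogeneous linear networks were given in \cite{skeik}. The closest work to ours is that of Shi, Petersen and Vladimirov \cite[Theorem 2]{spv}. They obtain consensus of heterogeneous nonlinear NI systems with free body motion by placing output strictly negative-imaginary (OSNI) controllers on the edges of a fixed, undirected and connected graph. Chen et al.\ \cite{chen} allow nonlinear feedthrough in these controllers and prove local consensus on the same graphs. Switched NI systems \cite{switch} and gradient feedback nonlinearities \cite{sm} have been studied for single feedback loops.

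For first-order agents, consensus requires much less than a fixed undirected graph: the links need only connect the agents jointly over time \cite{jad,moreau}. Directed graphs can also be handled for agents that are passive \cite{chopra} or input-feedforward passive \cite{prosk}. An NI plant, however, is passive with respect to the derivative of its output, and even a double integrator lies outside these classes. The argument of \cite{spv,chen} does not carry over either. Its storage function contains a term for each edge and can jump upwards when the graph switches. It also relies on equal and opposite forces at the two ends of each edge, which a directed link does not supply.

In this work, we treat switching and directed graphs for real analytic NI plants. We show that analyticity allows the relative motion over a whole time window to be estimated linearly from the parts of the window in which links are active. On undirected graphs, this lets intermittent damping compensate for the use of outdated measurements. On directed graphs, it lets the agents extrapolate delayed measurements well enough to extract energy.

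This paper contributes two consensus theorems. Both retain the steady-state sign condition of \cite{spv}. Neither uses the observability and input assumptions (Assumptions III and IV) of \cite{spv}, or positive definiteness of a closed-loop storage function. Boundedness is obtained instead from radial unboundedness of the plant storage functions apart from the free body coordinates. Theorem \ref{th:u} concerns uniformly jointly connected undirected graphs, and is global and plant-independent under a growth condition. Theorem \ref{th:d} concerns uniformly jointly strongly connected directed graphs with bounded delays. It is semiglobal and uses relaying and a common clock. To our knowledge, neither class of graphs has previously been covered for heterogeneous nonlinear NI plants. Unlike \cite{spv}, we construct particular protocols rather than certify a class of controllers.

Notation: $|\cdot|$ is the Euclidean norm and $s_+=\max\{s,0\}$. The $L^2$ norm on an interval $J$ is $\|\cdot\|_J$, with the subscript omitted when it is clear. Vectors without a node or edge index are stacked vectors. $\mathcal Z=\{q\in\mathbb R^{Nm}:\sum_iq_i=0\}$, and $\Pi$ is the orthogonal projection onto $\mathcal Z$. Constants denoted by $C$ may change from line to line.

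Graph Theory Preliminaries: $\mathcal G$ is a simple graph, undirected or directed, on $N\ge2$ nodes, containing every link that can occur. Its edge-by-node incidence matrix is $\mathcal Q$, where undirected edges are oriented arbitrarily, and $Q=\mathcal Q\otimes I_m$. We set $a_k(t)=1$ when edge $k$ is active and $a_k(t)=0$ otherwise. Each $a_k$ switches finitely often on bounded intervals, with no minimum dwell time. We write $A(t)=\mathrm{diag}\{a_k(t)\}\otimes I_m$. In the undirected case, $L(t)=Q^TA(t)Q$, and $a_{ij}=a_k$ if edge $k$ joins $i$ and $j$, with $a_{ij}=0$ if there is no such edge.

\section{TWO INITIAL RESULTS}
Consider $N$ heterogeneous plants
\begin{equation}\label{plant}
\begin{aligned}
\dot\xi_i&=f_i(\xi_i,u_i),\qquad \dot\rho_i=g_i(\xi_i,u_i),\\
y_i&=h_i(\xi_i)+B_i\rho_i,
\end{aligned}
\end{equation}
where $u_i,y_i\in\mathbb R^m$, the maps $f_i,g_i$ are locally Lipschitz, $h_i$ is $C^1$ and $B_i$ is a matrix. The free body coordinates $\rho_i$ do not affect the dynamics, so $\dot y_i$ is a continuous function of $(\xi_i,u_i)$. Either part of the state may be absent. Omitting $\rho_i$ gives the plant model of \cite{spv}. We write
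\[
p=\Pi y,\qquad v=\dot p,\qquad z=Qy=Qp.
\]

\begin{definition}[cf.\ \cite{spv}]
The plant \eqref{plant} is nonlinear NI if there is a $C^1$ function $V_i(\xi_i)\ge0$ with $\dot V_i\le u_i^T\dot y_i$ for all $(\xi_i,u_i)$.
\end{definition}

\begin{definition}
A solution achieves output consensus if it exists on $[0,\infty)$ and $y_i-y_j\to0$ for all $i,j$; i.e., $p\to0$.
\end{definition}

All plants below are nonlinear NI, and $V=\sum_iV_i$. Each result states which of the following assumptions it uses.

{\bf Assumption I}: There are $T,\tau>0$ such that, for every $t\ge0$, the edges with $\int_t^{t+T}a_k\ge\tau$ form a connected graph on all $N$ nodes. In the directed case, this graph is strongly connected.

The graph may be disconnected at every instant, and individual edges may disappear forever. We write $J_n=[nT,(n+1)T)$. Assumption I gives $|q|\le C\|AQq\|_{[t,t+T]}$ for constant $q\in\mathcal Z$. Hence, for fixed $R\ge T$ and absolutely continuous $q:[t,t+R]\to\mathcal Z$,
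\begin{equation}\label{conn}
\sup|q|\le C\big(\|AQq\|_{[t,t+T]}+\|\dot q\|_{[t,t+R]}\big).
\end{equation}
Also, if $F$ is continuous with finitely many zeros on $[0,T]$, then $\{|F|<c\}$ has measure less than $\tau/2$ for some $c>0$. Thus
\begin{equation}\label{zeros}
\inf\Big\{\int_0^Ta|F|^2:\ 0\le a\le1,\ \int_0^Ta\ge\tau\Big\}>0.
\end{equation}

{\bf Assumption II}: The maps $f_i,g_i,h_i$ are real analytic.

{\bf Assumption III}: $V_i(\xi_i)\to\infty$ as $|\xi_i|\to\infty$.

{\bf Assumption IV}: For each $c>0$, $\max_{|u_i|\le c}|\dot y_i|=o(V_i(\xi_i))$ as $|\xi_i|\to\infty$.

Assumptions III and IV are void when $\xi_i$ is absent. For a mechanical plant with constant inertia, velocities are $O(\sqrt{V_i})$.

{\bf Assumption V}: If a solution of \eqref{plant} on $[0,\infty)$ has a constant input $\bar u\in\mathcal Z$ and $p(t)\equiv\bar p$, then $\bar u^T\bar p\ge0$.

This is Assumption V of \cite{spv}, written without reference to a graph. Indeed, for a connected graph $\mathcal Z$ is the range of $Q^T$, and $(Q^T\hat u)^Tp=\hat u^Tz$.

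The first lemma approximates the relative velocity by an analytic function whose complex extension is controlled by its real values. Its first step is the classical Bautin ideal argument for Bernstein inequalities \cite{fy,ry}, which we include for completeness.

\begin{lemma}\label{lem:an}
Suppose Assumption II holds. Fix a compact set $K$, a closed ball $U$ and $R>0$. There are a complex neighbourhood $\Omega$ of $[0,R]$ and a constant $C$ with the following property. For every solution with $(\xi,u)\in K\times U$ on $[0,R]$ and every constant $\bar u\in U$, there is $G:[0,R]\to\mathcal Z$, extending holomorphically to $\Omega$, such that
\begin{equation}\label{an}
\sup_\Omega|G|\le C\|G\|,\qquad\|v-G\|\le C\|u-\bar u\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $F(s,\pi)$ be real analytic near $[0,R]\times\mathcal P$, where $\mathcal P$ is compact. We first show that, for some $\Omega$ and $C$,
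\begin{equation}\label{bern}
\sup_\Omega|F(\cdot,\pi)|\le C\|F(\cdot,\pi)\|,\qquad\pi\in\mathcal P.
\end{equation}
It suffices to treat scalar $F$ and, by compactness, $\pi$ near a given $\pi_0$. Extend $F$ holomorphically near $[0,R]\times\{\pi_0\}$. Fix $s_0\in[0,R]$ and write $F=\sum_jc_j(\pi)(s-s_0)^j$. The holomorphic germs at $(s_0,\pi_0)$ form a Noetherian local ring with maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by all the $c_j$ is therefore generated by some $c_0,\dots,c_n$. We have $F\in\mathcal I+\mathfrak m^j$ for every $j$, and $\bigcap_j(\mathcal I+\mathfrak m^j)=\mathcal I$ by Krull's intersection theorem. Thus $|F(s,\pi)|\le C\sum_{j\le n}|c_j(\pi)|$ on a complex neighbourhood of $(s_0,\pi_0)$.

Finitely many of these neighbourhoods cover $[0,R]\times\{\pi_0\}$. Hence $\sup_\Omega|F(\cdot,\pi)|\le C\mu(\pi)$ for $\pi$ near $\pi_0$, where $\Omega$ is open and connected and $\mu(\pi)$ is the sum of the moduli of finitely many Taylor coefficients of $F(\cdot,\pi)$ at points of $[0,R]$. Suppose $\mu(\pi)\le C\|F(\cdot,\pi)\|$ fails there for every $C$. By Montel's theorem, some sequence $F(\cdot,\pi_j)/\mu(\pi_j)$ has a holomorphic limit that vanishes on $[0,R]$, and hence on $\Omega$. The moduli of its selected Taylor coefficients sum to one, a contradiction. This proves \eqref{bern}.

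Now let $K_1$ be a closed ball containing the unit neighbourhood of $K$. Let $\mathcal P$ be the compact set of $(\xi_0,\bar u)\in K\times U$ for which the solution from $\xi_0$ with constant input $\bar u$ stays in $K_1$ on $[0,R]$. Let $F(s,\xi_0,\bar u)$ be the value of $v(s)$ along that solution. It is analytic, since solutions of analytic differential equations depend analytically on time, initial states and parameters.

By Gronwall's inequality, there is $c>0$ such that $\|u-\bar u\|\le c$ implies $(\xi(0),\bar u)\in\mathcal P$ and $\|v-F(\cdot,\xi(0),\bar u)\|\le C\|u-\bar u\|$. In this case, take $G=F(\cdot,\xi(0),\bar u)$. If $\|u-\bar u\|>c$, then $G=0$ satisfies \eqref{an}, because $v$ is bounded on $K\times U$.
\end{IEEEproof}

The second lemma replaces the invariance argument of \cite{spv}. It allows the free body coordinates to be unbounded.

\begin{lemma}\label{lem:lim}
Suppose Assumption V holds. Consider a solution on $[0,\infty)$ with $\xi,u,p$ bounded. Suppose there is $\epsilon>0$ such that, for every $R>0$, as $t\to\infty$,
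\[
\sup_{0\le s\le R}|p(t+s)-p(t)|\to0,\quad\|u+\epsilon p\|_{[t,t+R]}\to0.
\]
Then the solution achieves output consensus.
\end{lemma}
\begin{IEEEproof}
Take $t_n\to\infty$ with $(\xi(t_n),p(t_n))\to(\xi^*,\bar p)$, and let $B=\mathrm{diag}\{B_i\}$. The vectors $\Pi B\rho(t_n)=p(t_n)-\Pi h(\xi(t_n))$ converge. The range of $\Pi B$ is closed, so their limit is $\Pi B\rho^*$ for some $\rho^*$. The inputs $u(t_n+\cdot)$ converge locally in $L^2$ to $\bar u=-\epsilon\bar p\in\mathcal Z$. By the Arzel\`a--Ascoli theorem and \eqref{plant}, along a subsequence $\xi(t_n+\cdot)$ and $\rho(t_n+\cdot)-\rho(t_n)+\rho^*$ converge locally uniformly to a solution on $[0,\infty)$ with input $\bar u$. This solution has $p\equiv\bar p$. Assumption V gives $-\epsilon|\bar p|^2\ge0$, so every limit point of $p$ is zero.
\end{IEEEproof}

\section{OUTPUT FEEDBACK CONSENSUS OVER SWITCHING UNDIRECTED GRAPHS}
In this section, the two ends of an active edge measure their relative output and exchange controller states. Edge $k$ carries the filter
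\begin{equation}\label{phi}
\dot\phi_k=a_k(\dot z_k-\phi_k),\qquad\phi_k(0)=0.
\end{equation}
No differentiation is needed. While the edge is active, $\phi_k=z_k-x_{ck}$ with $\dot x_{ck}=z_k-x_{ck}$, so $-\phi_k$ is the output of the OSNI system $\frac1{s+1}-1$. At each activation, $x_{ck}$ is reset so that $\phi_k$ resumes its previous value.

Fix $b>0$ and $\theta_0\ge1$. With $s_{ij}=y_j-y_i+\eta_j-\eta_i$, $\eta_i(0)=0$ and $\theta_i(0)=\theta_0$, node $i$ runs
\begin{align}
\dot\eta_i&=\sum_ja_{ij}s_{ij},\label{eta}\\
\dot\theta_i&=\sum_ja_{ij}\big[|s_{ij}|^2+(\theta_j-\theta_i)_++(|\eta_i|+1-\theta_i)_+\big],\label{theta}\\
u_i&=b\,\theta_i^{-3/2}\eta_i-b\sum_k\mathcal Q_{ki}a_k\psi_k,\label{u}
\end{align}
where $\psi_k=\phi_k/\sqrt{1+|\phi_k|^2}$. Equation \eqref{eta} is the dynamic average consensus filter of \cite{spanos}, and $\eta$ estimates $-p$. The first term of \eqref{u} therefore imitates a fixed network of springs. Its lag injects energy, and \eqref{theta} responds by weakening the springs. Driving a gain by an integrated squared error is a standard device of adaptive control \cite{wb}.

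The next lemma shows that the edge filters detect all relative motion. Observability inequalities play a similar role for linear systems with intermittent damping \cite{hante}.

\begin{lemma}\label{lem:obs}
Suppose Assumptions I and II hold, and fix $K,U$ as in Lemma \ref{lem:an}. There is $C$ such that, whenever $(\xi,u)\in K\times U$ on $J=[t,t+T]$ and $\bar u\in U$,
\[
\|v\|_J\le C\big(\|A\phi\|_J+\|u-\bar u\|_J\big).
\]
\end{lemma}
\begin{IEEEproof}
Otherwise, there is a sequence of solution segments, shifted to $[0,T]$, with $\nu_n=\|v^n\|>0$ and $\|A^n\phi^n\|+\|u^n-\bar u^n\|=o(\nu_n)$. By Lemma \ref{lem:an} and Montel's theorem, along a subsequence $v^n/\nu_n\to G$ in $L^2$, where $G$ is analytic, takes values in $\mathcal Z$ and has $\|G\|=1$. We may also assume that the connected graph in Assumption I is the same for all $n$.

Let $k$ be one of its edges, and put $\chi_n=\phi_k^n/\nu_n$ and $F=(QG)_k$. Then $\|a_k^n\chi_n\|\to0$, and \eqref{phi} gives $\|\dot\chi_n-a_k^nF\|\to0$. Since $\dot\chi_n=a_k^n\dot\chi_n$, the total variation of $|\chi_n|^2$ is at most $2\|a_k^n\chi_n\|\|\dot\chi_n\|\to0$. Its minimum is at most $\|a_k^n\chi_n\|^2/\tau\to0$. Hence $\chi_n\to0$ uniformly, and integration by parts yields
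\[
\int_0^Ta_k^n|F|^2=\int_0^TF^T\dot\chi_n+o(1)\to0.
\]
By \eqref{zeros} and analyticity, $F\equiv0$. This holds on every edge of a connected graph, so $G=0$, a contradiction.
\end{IEEEproof}

Now put
\[
e=p+\eta,\quad\beta_i=\theta_i^{-1/2},\quad\beta=\min_i\beta_i,\quad\beta_0=\theta_0^{-1/2},
\]
and let $\epsilon=b\beta^3$ and $w_i=b(\beta_i^3-\beta^3)\eta_i$. Then $\eta,e\in\mathcal Z$ and
\begin{equation}\label{loop}
\dot\eta=-Le,\quad\dot e=-Le+v,\quad u=\epsilon\eta+w-bQ^TA\psi.
\end{equation}
The system $\dot q=-Lq$ is uniformly exponentially stable on $\mathcal Z$, because \eqref{conn} gives
\[
|q(t)|^2\le C\|AQq\|^2_{[t,t+T]}=\tfrac C2\big(|q(t)|^2-|q(t+T)|^2\big).
\]

\begin{lemma}\label{lem:en}
Suppose Assumption I holds. On any interval $[0,t]$ on which the closed-loop solution exists, $|\eta_i|\le\theta_i$, $|u_i|\le bN$ and
\begin{equation}\label{sums}
\int_0^t\big(\epsilon\,e^TLe+|w|+|\dot\epsilon||\eta|\big)\le C\beta_0.
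\end{equation}
Moreover, with $S=V+b\sum_k(\sqrt{1+|\phi_k|^2}-1)$ and $D=b\sum_ka_k\psi_k^T\phi_k$,
\begin{multline}\label{energy}
S(t)+\tfrac12\epsilon(t)|\eta(t)|^2+\int_0^tD\\
\le V(\xi(0))+C\beta_0\Big(1+|p(0)|+\sup_{[0,t]}|\dot y|\Big).
\end{multline}
Here $C$ depends only on $b,\mathcal G,T,\tau$.
\end{lemma}
\begin{IEEEproof}
Almost everywhere on the set where $|\eta_i|\ge\theta_i$,
\[
\tfrac d{dt}(|\eta_i|-\theta_i)\le\sum_ja_{ij}\big(|s_{ij}|-|s_{ij}|^2-1\big)\le0.
\]
Thus $|\eta_i|\le\theta_i$, which gives $|u_i|\le bN$ and $\epsilon|\eta_i|\le b\beta_0$. It also gives $|\dot\epsilon||\eta_i|\le3b|\dot\beta|$. Since $\beta$ is nonincreasing, the last term of \eqref{sums} is bounded as claimed.

Next, $\int_0^t\beta_i^3\dot\theta_i\le2\beta_0$. As $e^TLe=\frac12\sum_{i,j}a_{ij}|s_{ij}|^2$, this bounds the first term of \eqref{sums}. By convexity, $(\beta_i-\beta_j)_+\le\frac12\beta_i^3(\theta_j-\theta_i)_+$, so it also gives
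\[
\int_0^ta_{ij}|\beta_i-\beta_j|\le2\beta_0.
\]
Let $\Delta_n$ be the decrease of $\sum_i\beta_i$ over $J_n\subset[0,t]$, so that $\sum_n\Delta_n\le N\beta_0$. For an edge that is active for a time of at least $\tau$ in $J_n$,
\[
\sup_{J_n}|\beta_i-\beta_j|\le\Delta_n+\frac1\tau\int_{J_n}a_{ij}|\beta_i-\beta_j|.
\]
Summing over these edges and over $n$ gives $\int_0^t(\beta_i-\beta)\le C\beta_0$, since the last incomplete window contributes at most $T\beta_0$. Now $|w_i|\le3b\beta_i^2(\beta_i-\beta)\theta_i=3b(\beta_i-\beta)$, and \eqref{sums} follows.

The NI property and \eqref{phi} give $\dot S\le(\epsilon\eta+w)^T\dot y-D$. Let $P=\frac12|\eta|^2-\eta^Te$. Then $P(0)=0$, and \eqref{loop} gives $\dot P=e^TLe-\eta^T\dot y$. Using $\dot\epsilon\le0$ and $P\ge-|\eta||e|$, we obtain
\[
\tfrac d{dt}(S+\epsilon P)+D\le\epsilon\,e^TLe+|w||\dot y|+|\dot\epsilon||\eta||e|.
\]
Exponential stability gives $\sup_{[0,t]}|e|\le C(|p(0)|+\sup_{[0,t]}|\dot y|)$. Integrating, and using \eqref{sums} and $\epsilon P\ge\frac12\epsilon|\eta|^2-C\beta_0|e|$, proves \eqref{energy}.
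\end{IEEEproof}

\begin{theorem}\label{th:u}
Consider nonlinear NI plants \eqref{plant} on an undirected switching graph under the protocol \eqref{phi}--\eqref{u}. Suppose Assumptions I and V hold. Suppose also that either Assumption II holds or $A(t)$ is constant. Then $|u_i|\le bN$, and the following statements hold.

(a) Every maximal solution with bounded $\xi$ achieves output consensus. Its controller states are bounded, and the $\theta_i$ converge to a common limit.

(b) Under Assumptions III and IV, this is the case for all initial plant states, all $b>0$ and all $\theta_0\ge1$.

(c) Under Assumption III, without Assumption IV, it is the case for all initial plant states in any given bounded set if $\theta_0$ is sufficiently large.
\end{theorem}
\begin{IEEEproof}
(a) Since $\xi$ and $u$ are bounded, so are $\dot\rho$, $\dot y$ and $e$. By \eqref{energy}, $\phi$ and $\epsilon|\eta|^2$ are bounded. The state $\eta=e-p$ grows at most linearly and the $\theta_i$ at most exponentially, so the solution exists on $[0,\infty)$. Since $\phi$ is bounded and $\int_0^\infty D<\infty$, we have $A\phi\in L^2$. We claim that
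\begin{equation}\label{eclaim}
e\in L^2,\qquad e(t)\to0.
\end{equation}

Suppose first that Assumption II holds, and put $\bar u_n=\epsilon(nT)\eta(nT)$. By \eqref{sums}, the bounded function $w$ is in $L^1$, and hence in $L^2$. Also by \eqref{sums}, $\frac d{dt}(\epsilon\eta)=\dot\epsilon\eta-\epsilon Le$ is the sum of an $L^1$ function and an $L^2$ function. Thus $\sum_n\sup_{J_n}|\epsilon\eta-\bar u_n|^2<\infty$, and \eqref{loop} yields $\sum_n\|u-\bar u_n\|_{J_n}^2<\infty$. Lemma \ref{lem:obs} now gives $v\in L^2$, and exponential stability gives \eqref{eclaim}.

Suppose instead that $A$ is constant. After discarding inactive edges, $A=I$ and $v=Q^\dagger(\dot\phi+\phi)$, where $Q^\dagger$ is the pseudoinverse. Then $\tilde e=e-Q^\dagger\phi\in\mathcal Z$ satisfies
\[
\dot{\tilde e}=-L\tilde e+(I-L)Q^\dagger\phi.
\]
Here $\phi\in L^2$, and $\phi\to0$ because $\dot\phi$ is bounded. This again gives \eqref{eclaim}.

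Let $\Theta=\max_i\theta_i$. Boundedness of $\epsilon|\eta|^2$ means that $|\eta|\le C\Theta^{3/4}$. Hence, once $\Theta$ exceeds a fixed threshold, the last two terms in \eqref{theta} vanish at every node attaining the maximum. Above this threshold, $\dot\Theta\le e^TLe$ almost everywhere, so $\Theta$ is bounded by \eqref{eclaim}. Each $\theta_i$ is nondecreasing and therefore converges. The limits agree because $\beta_i-\beta\in L^1$.

Consequently, $\eta$ and $p$ are bounded, $w\to0$ and $\epsilon\to\epsilon_\infty>0$. In the identity
\[
u+\epsilon_\infty p=(\epsilon-\epsilon_\infty)\eta+\epsilon_\infty e+w-bQ^TA\psi,
\]
the first three terms tend to zero and the last is in $L^2$. Also, $p=e-\eta$ with $e\to0$ and $\dot\eta\to0$. Lemma \ref{lem:lim} gives output consensus.

(b), (c) Let $\Lambda(c)$ be the supremum of $|\dot y|$ subject to $V\le c$ and $|u_i|\le bN$ for all $i$. It is finite by Assumption III. By \eqref{energy}, the continuous function $\bar V(t)=\max_{[0,t]}V$ satisfies
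\[
\bar V(t)\le\bar V(0)+C\beta_0\big(1+|p(0)|+\Lambda(\bar V(t))\big).
\]
Under Assumption IV, $\Lambda(c)=o(c)$, so $\bar V$ is bounded. For (c), let $V_0$ bound $V$ on the given set. If $\beta_0$ is sufficiently small, the same inequality prevents $\bar V$ from reaching $V_0+1$. In both cases $\xi$ is bounded, and (a) applies.
\end{IEEEproof}

\section{OUTPUT FEEDBACK CONSENSUS OVER DIRECTED GRAPHS WITH DELAYS}
Now let $\mathcal G$ be directed. While an edge from $j$ to $i$ is active, agent $i$ measures $y_j-y_i$, and agent $j$ can send messages to agent $i$. Messages arrive after arbitrary delays of at most $d$. The agents share a clock and know $\mathcal G$, $T$ and an integer
\[
r\ge1+(N-1)(1+d/T).
\]
They forward all time-stamped measurement records that they hold. By Assumption I, the set of agents holding a record grows in each period of length $T+d$ until it contains all agents. Hence, at time $(n+r)T$, every agent knows $A$ and $AQp$ on $J_n$.

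Let $R=(r+1)T$. Let $\mathcal H$ be the Hilbert space of smooth functions $G:[0,R]\to\mathcal Z$ with
\[
\|G\|_{\mathcal H}^2=\sum_{j\ge0}\frac{\|G^{(j)}\|^2}{\gamma_j^2}<\infty,\qquad\gamma_j=\big(j\log(j+3)\big)^j,
\]
where $\gamma_0=1$. If $G$ is holomorphic on a neighbourhood $\Omega$ of $[0,R]$, Cauchy's estimates give
\begin{equation}\label{cauchy}
\|G\|_{\mathcal H}\le C_\Omega\sup_\Omega|G|.
\end{equation}
For $0<\alpha\le1$ and an absolutely continuous $p:[0,R]\to\mathcal Z$, define the extrapolation $q:[0,R]\to\mathcal Z$ as the minimiser of
\begin{equation}\label{ls}
\|AQ(p-q)\|_{[0,T]}^2+\alpha^2\|\dot q\|_{\mathcal H}^2.
\end{equation}
By \eqref{conn}, the quadratic part is coercive in $(q(0),\dot q)\in\mathcal Z\times\mathcal H$. The minimiser therefore exists, is unique and depends linearly on $p$. This is analytic continuation by regularised least squares, as in \cite{miller}.

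\begin{lemma}\label{lem:ex}
There are a constant $C$ and a function $\omega$ with $0\le\omega\le2$ and $\omega(\alpha)\to0$ as $\alpha\to0$ such that, for all switching signals satisfying Assumption I with the given $T,\tau$,
\begin{align}
\sup_{[0,R]}\big(|q-p(0)|+|\dot q|\big)&\le C\alpha^{-1}\|\dot p\|_{[0,T]},\label{ex1}\\
\|\dot q-\dot p\|_{[0,R]}&\le\omega(\alpha)\|\dot p\|_{\mathcal H}\quad\text{if }\dot p\in\mathcal H.\label{ex2}
\end{align}
\end{lemma}
\begin{IEEEproof}
The Sobolev inequality gives $\sup|G^{(j)}|\le C\gamma_{j+1}\|G\|_{\mathcal H}$, with $C$ independent of $j$. Comparing $q$ with the constant $p(0)$ in \eqref{ls} shows that $\alpha\|\dot q\|_{\mathcal H}$ and $\|AQ(q-p(0))\|_{[0,T]}$ are at most $C\|\dot p\|_{[0,T]}$. Together with \eqref{conn}, this proves \eqref{ex1}.

For \eqref{ex2}, the case $\dot p=0$ follows from \eqref{ex1}, so we may take $\|\dot p\|_{\mathcal H}=1$. Comparing $q$ with $p$ shows that $\delta=q-p$ satisfies
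\begin{equation}\label{delta}
\|\dot\delta\|_{\mathcal H}\le2,\qquad\|AQ\delta\|_{[0,T]}\le\alpha.
\end{equation}
Let $\omega(\alpha)$ be the supremum of $\|\dot\delta\|_{[0,R]}$ over all admissible $A$ and all $\mathcal Z$-valued $\delta$ satisfying \eqref{delta}. Consider any sequence of such pairs with $\alpha\to0$. By \eqref{conn} and the Arzel\`a--Ascoli theorem, a subsequence of the functions converges with all derivatives to some $\delta^*$ with $\sup|\delta^{*(j)}|\le C\gamma_j$. We may assume that the graph in Assumption I for $[0,T]$ is the same along this subsequence.

By \eqref{zeros}, for each edge $k$ of that graph, each component of $(Q\delta^*)_k$ has infinitely many zeros. By Rolle's theorem, it vanishes with all its derivatives at some point. The Denjoy--Carleman theorem \cite[Theorem 1.3.8]{horm} states that such a function $F$ is identically zero if $\sup|F^{(j)}|\le C^{j+1}\gamma_j$, where $\gamma_j^{1/j}$ is increasing and $\sum_{j\ge1}\gamma_j^{-1/j}=\infty$. These conditions hold here. Connectivity then gives $\delta^*=0$, which proves that $\omega(\alpha)\to0$.
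\end{IEEEproof}

Let $J_n^+=[nT,nT+R]$. Let $q_n:J_n^+\to\mathcal Z$ be the extrapolation \eqref{ls} of the data on $J_n$, with time shifted by $nT$. Every agent computes the same $q_n$ and applies its own component of
\begin{equation}\label{ud}
u(t)=\begin{cases}0,&t<rT,\\-\alpha^3\dot q_n(t)-\alpha^5q_n(nT),&t\in J_{n+r},\ n\ge0.\end{cases}
\end{equation}
No plant model enters this protocol, except through the choice of $\alpha$.

\begin{theorem}\label{th:d}
Consider nonlinear NI plants \eqref{plant} on a directed switching graph with the communication described above. Suppose Assumptions I, II, III and V hold. For every bounded set $X$ of initial plant states, there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the protocol \eqref{ud} achieves output consensus from every initial state in $X$, with $|u|\le C\alpha^2$. The constants $\alpha_0$ and $C$ depend only on the plants and on $X,\mathcal G,T,\tau,r$.
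\end{theorem}
\begin{IEEEproof}
All constants in this proof depend only on the listed data. Let $V_0=\sup_XV$, let $K=\{V\le V_0+2\}$ and let $U$ be the closed unit ball. The set $K$ is compact, so $|\dot y|\le C$ on $K\times U$. Put $W=V+\frac12\alpha^5|p|^2$. Since $u\in\mathcal Z$, the NI property gives
\begin{equation}\label{W}
\dot W\le(u+\alpha^5p)^Tv.
\end{equation}
On $[0,rT)$, we have $u=0$, $V\le V_0$ and $|p|+|v|\le C$. Hence
\begin{equation}\label{base}
W(rT)+\alpha^3\|v\|^2_{[0,rT]}\le V_0+C\alpha^3.
\end{equation}
We prove by induction on $M\ge r$ that, for small $\alpha$, we have $(\xi,u)\in K\times U$ on $[0,MT)$ and
\begin{equation}\label{ind}
W(MT)+\tfrac12\alpha^3\|v\|^2_{[0,MT]}\le V_0+1.
\end{equation}
The case $M=r$ follows from \eqref{base}.

Suppose the claim holds up to $M$. Then $|p(nT)|\le C\alpha^{-5/2}$ for all $n\le M$. By \eqref{ex1} and \eqref{ud}, $|u|\le C\alpha^2$ on $J_M$. For small $\alpha$, it follows that $u\in U$, and that $\dot V\le C\alpha^2$ while $\xi\in K$. Since $V\le V_0+1$ at time $MT$, the solution exists and stays in $K$ throughout $J_M$.

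Put $E=(M+1)T$ and $\nu=\|v\|_{[0,E]}$. Below, $n$ ranges from $0$ to $M-r$. The intervals $J_n^+$ then lie in $[0,E]$, and each point belongs to at most $r+2$ of them. On $J_{n+r}$, \eqref{ud} and \eqref{ex1} give
\begin{gather}
u+\alpha^5p=-\alpha^3\dot q_n+\alpha^5\big(p-q_n(nT)\big),\label{split}\\
|\dot q_n|+|p-q_n(nT)|\le C\alpha^{-1}\|v\|_{J_n^+}.\label{crude}
\end{gather}
Squaring, summing over $n$ and including $[0,rT]$, we obtain
\begin{equation}\label{usmall}
\|u+\alpha^5p\|_{[0,E]}\le C\alpha^2(1+\nu).
\end{equation}
The constants $\bar u_n=-\alpha^5p(nT)$ lie in $U$ for small $\alpha$. Since $|p-p(nT)|\le C\|v\|_{J_n^+}$ on $J_n^+$, \eqref{usmall} implies
\begin{equation}\label{uvar}
\sum_n\|u-\bar u_n\|^2_{J_n^+}\le C\alpha^4(1+\nu)^2.
\end{equation}

Apply Lemma \ref{lem:an} on $J_n^+$ with the constant $\bar u_n$ to obtain $G_n$. Write $p$ as the sum of a primitive of $G_n$ and a primitive of $v-G_n$. Apply \eqref{ex2} to the first and \eqref{ex1} to the second. By linearity, \eqref{an} and \eqref{cauchy},
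\begin{align*}
\|\dot q_n-v\|_{J_n^+}&\le\omega(\alpha)\|G_n\|_{\mathcal H}+C\alpha^{-1}\|v-G_n\|_{J_n^+}\\
&\le C\omega(\alpha)\|v\|_{J_n^+}+C\alpha^{-1}\|u-\bar u_n\|_{J_n^+}.
\end{align*}
Combining this with \eqref{split}, \eqref{crude} and \eqref{uvar} yields
\[
\|u+\alpha^5p+\alpha^3v\|_{[rT,E]}\le C\alpha^3(\omega(\alpha)+\alpha)(1+\nu).
\]
Integrating \eqref{W} over $[rT,E]$ and using \eqref{base}, we conclude that
\[
W(E)+\alpha^3\nu^2\le V_0+C\alpha^3+C\alpha^3(\omega(\alpha)+\alpha)(1+\nu^2).
\]
For $\alpha$ below a threshold independent of $M$, this is \eqref{ind} with $M+1$ in place of $M$.

Thus $\xi,u,p$ are bounded on $[0,\infty)$ and $v\in L^2$. By \eqref{usmall}, $u+\alpha^5p\in L^2$. Lemma \ref{lem:lim} with $\epsilon=\alpha^5$ gives output consensus.
\end{IEEEproof}

Theorem \ref{th:d} is a solvability result. Its proof gives no explicit value of $\alpha_0$, and it assumes that signal segments are measured and transmitted exactly.

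\section{ILLUSTRATIVE EXAMPLES}
In this section $m=1$. In the last two examples, a protocol means any deterministic causal rule that generates the inputs from the available relative measurements and messages, and that gives unique solutions. It may depend on the plant models, but not on their initial states.

\subsection{Undamped flexible bodies and nonlinear integrators}
Let each plant be either a nonlinear integrator $\dot y_i=\mu_iu_i^3$ with $V_i=0$, as in \cite{spv}, or a free pair of masses joined by a hardening spring:
\[
\mu_i\ddot y_i=u_i-\delta_i-\delta_i^3,\quad\mu_i'\ddot\zeta_i=\delta_i+\delta_i^3,\quad\delta_i=y_i-\zeta_i.
\]
The constants $\mu_i,\mu_i'$ are positive. In both cases $\rho_i=y_i$. In the second, $\xi_i=(\delta_i,\dot y_i,\dot\zeta_i)$, and
\[
V_i=\tfrac12\big(\mu_i\dot y_i^2+\mu_i'\dot\zeta_i^2+\delta_i^2\big)+\tfrac14\delta_i^4
\]
satisfies $\dot V_i=u_i\dot y_i$. Assumptions II--IV hold.

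Along a solution as in Assumption V, $\dot V\le\bar u^Tv=0$, so all velocities are bounded. The momentum of a pair of masses has derivative $\bar u_i$, which must therefore vanish. The integrators have a common velocity, so their inputs have a common sign. These inputs sum to zero, and hence $\bar u=0$. Thus Assumption V holds. Theorems \ref{th:u}(b) and \ref{th:d} apply under any switching that satisfies Assumption I, even if only one link is active at a time.

\subsection{Smoothness is not sufficient}
Let $N=2$ and $\dot y_2=u_2$. Let $\kappa(s)=\exp(-1/s)$ for $s>0$ and $\kappa(s)=0$ otherwise. The first plant has $\xi_1=(c_1,c_2,x_1,x_2)$, $\rho_1=y_1$ and
\begin{gather*}
\dot c_1=-c_2,\qquad\dot c_2=c_1,\qquad\dot x_1=x_2,\\
\dot x_2=-x_1+\kappa(c_1)u_1,\qquad\dot y_1=\kappa(c_1)x_2+u_1.
\end{gather*}
With $V_1=\frac12|\xi_1|^2$, we have $\dot V_1=u_1\dot y_1-u_1^2$. The plants are $C^\infty$ and NI, and satisfy Assumptions III and IV. Along a solution as in Assumption V, $\kappa(c_1)x_2+2\bar u_1=0$. Since $c_1\le0$ at some time, $\bar u=0$, so Assumption V also holds. With a permanent link, Theorem \ref{th:u}(b) gives global consensus.

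Now let the undirected link be active exactly when $\cos t\le0$, so that Assumption I holds. Take $c_1(t)=\cos t$. Given any solution and any $\lambda\ne0$, adding
\[
\lambda\Big(-\cos t,\ \sin t,\ -\int_0^{\cos t}\kappa(s)\,ds\Big)
\]
to $(x_1,x_2,y_1)$ gives another solution with the same input. The added output is zero whenever the link is active, so no protocol can distinguish the two solutions. It does not tend to zero, so at least one of them fails to achieve consensus. Hence Assumption II cannot be replaced by $C^\infty$ smoothness for switching graphs, whatever the protocol.

\subsection{Strong connectivity is necessary}
Consider a fixed directed graph that is not strongly connected. It has a nonempty proper set of nodes $\mathcal S$ that no edge enters. Place integrators $\dot y_i=u_i$ on $\mathcal S$, and at the other nodes place
\[
\dot\xi_i=-\xi_i+u_i\,\mathrm{sech}^2\xi_i,\qquad y_i=\tanh\xi_i.
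\]
With $V_i=\frac12\xi_i^2$, we have $u_i\dot y_i-\dot V_i=\dot\xi_i^2$, and Assumptions II--IV hold. Along a solution as in Assumption V, all outputs are bounded. The integrators then have zero input, and all outputs are constant. The other plants have $\bar u_i=\xi_i\cosh^2\xi_i$, so $\bar u^T\bar p=\bar u^Ty\ge0$. Thus Assumption V holds.

Adding $3$ to every initial output in $\mathcal S$ changes none of the information available in $\mathcal S$. It therefore adds $3$ to these outputs for all time. The remaining outputs lie in $(-1,1)$, so no protocol achieves consensus from both initial states. Together with Theorem \ref{th:d}, this shows that a fixed directed graph permits semiglobal consensus for all NI networks satisfying Assumptions II, III and V if and only if it is strongly connected.

\section{CONCLUSION}
This paper has extended output feedback consensus for heterogeneous nonlinear NI systems with free body motion beyond fixed undirected graphs. The plants are analytic, satisfy a steady-state sign condition and have storage functions that are radially unbounded apart from the free body coordinates. For uniformly jointly connected undirected graphs, one bounded adaptive protocol achieves global consensus under a growth condition. For uniformly jointly strongly connected directed graphs with bounded delays, relaying and extrapolation achieve semiglobal consensus. The examples show that neither analyticity nor strong connectivity can simply be omitted. We have not determined whether a global, plant-independent protocol exists in the directed case.

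\begin{thebibliography}{99}
\bibitem{lp} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 4, pp. 1042--1046, 2008.
\bibitem{mabrok} M. A. Mabrok, A. G. Kallapur, I. R. Petersen, and A. Lanzon, ``Generalizing negative imaginary systems theory to include free body dynamics: Control of highly resonant structures with free body motion,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 10, pp. 2692--2707, 2014.
\bibitem{ghallab} A. G. Ghallab, M. A. Mabrok, and I. R. Petersen, ``Extending negative imaginary systems theory to nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp. 2348--2353.
\bibitem{angeli} D. Angeli, ``Systems with counterclockwise input-output dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 7, 2006.
\bibitem{wang} J. Wang, A. Lanzon, and I. R. Petersen, ``Robust cooperative control of multiple heterogeneous negative-imaginary systems,'' \emph{Automatica}, vol. 61, pp. 64--72, 2015.
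\bibitem{skeik} O. Skeik and A. Lanzon, ``Robust output consensus of homogeneous multi-agent systems with negative imaginary dynamics,'' \emph{Automatica}, vol. 113, 108799, 2020.
\bibitem{spv} K. Shi, I. R. Petersen, and I. G. Vladimirov, ``Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free body motion,'' arXiv:2011.14610, 2020; \emph{IEEE Trans. Autom. Control}, vol. 68, no. 9, 2023. Numbering refers to the arXiv version.
\bibitem{chen} Y. Chen, K. Shi, I. R. Petersen, and E. L. Ratnam, ``On the stability of networked nonlinear negative imaginary systems with applications to electrical power systems,'' arXiv:2406.01206, 2024.
\bibitem{switch} K. Shi, I. R. Petersen, and I. G. Vladimirov, ``Nonlinear negative imaginary systems with switching,'' arXiv:2304.00694, 2023.
\bibitem{sm} K. Shi and I. R. Manchester, ``Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping,'' arXiv:2605.06097, 2026.
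\bibitem{jad} A. Jadbabaie, J. Lin, and A. S. Morse, ``Coordination of groups of mobile autonomous agents using nearest neighbor rules,'' \emph{IEEE Trans. Autom. Control}, vol. 48, no. 6, pp. 988--1001, 2003.
\bibitem{moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 2, pp. 169--182, 2005.
\bibitem{chopra} N. Chopra and M. W. Spong, ``Passivity-based control of multi-agent systems,'' in \emph{Advances in Robot Control}. Springer, 2006.
\bibitem{prosk} A. V. Proskurnikov and M. Mazo Jr., ``Simple synchronization protocols for heterogeneous networks: Beyond passivity,'' arXiv:1703.02937, 2017.
\bibitem{fy} J.-P. Fran\c{c}oise and Y. Yomdin, ``Bernstein inequalities and applications to analytic geometry and differential equations,'' \emph{J. Funct. Anal.}, vol. 146, 1997.
\bibitem{ry} N. Roytwarf and Y. Yomdin, ``Bernstein classes,'' \emph{Ann. Inst. Fourier}, vol. 47, no. 3, pp. 825--858, 1997.
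\bibitem{spanos} D. P. Spanos, R. Olfati-Saber, and R. M. Murray, ``Dynamic consensus on mobile networks,'' in \emph{Proc. IFAC World Congress}, 2005.
\bibitem{wb} J. C. Willems and C. I. Byrnes, ``Global adaptive stabilization in the absence of information on the sign of the high frequency gain,'' in \emph{Analysis and Optimization of Systems}. Springer, 1984.
\bibitem{hante} F. M. Hante, M. Sigalotti, and M. Tucsnak, ``On conditions for asymptotic stability of dissipative infinite-dimensional systems with intermittent damping,'' \emph{J. Differential Equations}, vol. 252, 2012.
\bibitem{miller} K. Miller, ``Least squares methods for ill-posed problems with a prescribed bound,'' \emph{SIAM J. Math. Anal.}, vol. 1, 1970.
\bibitem{horm} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\end{thebibliography}
\end{document}
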